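# NEAREST NEIGHBOR DISTANCES: A COMPARISON WITH INDEPENDENT SUMS AND AN INVARIANCE PRINCIPLE FOR ALL DENSITIES AND ALL SEPARABLE DONSKER CLASSES

Claude

*Autonomous unpublished manuscript*

## Summary

Each point of an i.i.d. sample from an $m$ dimensional density is paired with its nearest neighbor. We show that the expected supremum of the empirical process of these pairs, over any countable class of integrable functions, is at most a universal constant times $5^m$ times what it would be if the pairs were independent. This leads to an invariance principle for the sample points and the probability contents of their nearest neighbor balls, valid for every density and every separable Donsker class. For bounded separable classes with finite uniform entropy integral, probability content may be replaced by density times volume. In particular, the invariance principle and the goodness of fit test of Bickel and Breiman need no regularity of either the true or the hypothesized density.

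*Key Words:* Nearest neighbors, Donsker classes, Bernstein inequality, goodness of fit.

*A.M.S. Classification:* 60F17, 60E15, 62G10.

## 1. Introduction and Background

Statistics built from nearest neighbor distances are easy to compute in any dimension. Their summands are dependent, however, so the usual theory of empirical processes does not apply to them directly. Our aim is to carry that theory over.

Let $X_1,\dots,X_n$ be independent points of $\mathbb R^m$ with distribution $F$ and density $f$. Fix any norm. Write $S(x,r)$ for the closed ball with center $x$ and radius $r$, and $V(r)$ for its volume. Let $X_{J_j}$ be the nearest neighbor of $X_j$, and put

$$R_j=\|X_j-X_{J_j}\|,\qquad D_j=n^{1/m}R_j,\qquad Y_j=(X_j,X_{J_j}).$$

A star on a summand means that its expectation has been subtracted, and $I(\cdot)$ is an indicator.

**The goodness of fit test:**

To test whether $f$ equals a given density $g$, Bickel and Breiman (1983) used the empirical distribution function $\hat H$ of the variables

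$$W_j=\exp[-ng(X_j)V(R_j)].$$

Their main result, Theorem 5.14, is that $\sqrt n(\hat H-E\hat H)$ converges weakly to a Gaussian process. They assume that $f$ is bounded, that $\{f>0\}$ is open, and that $f$ and $g$ are positive and continuous on this set. Schilling (1983) allowed a bounded continuous weight function of $X_j$. Related tests are studied by Zhou and Jammalamadaka (1993) and, on manifolds, by Ebner, Henze and Yukich (2018).

**The invariance principle:**

We remove all the conditions on $f$ and $g$, and replace the single parameter of $\hat H$ by a class of functions. Put

$$U_j=[1-F(S(X_j,R_j))]^{n-1},\qquad \tilde U_j=\exp[-nf(X_j)V(R_j)].\tag{1.1}$$

The first of these is the conditional survival function of $R_j$, given $X_j$, evaluated at $R_j$. So for every $n\ge2$ the pair $(X_j,U_j)$ has the law

$$Q=F\times\text{Uniform}(0,1).$$

For measurable $h$ on $\mathbb R^m\times(0,1)$ let

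$$Z_n(h)=\frac1{\sqrt n}\sum_j h^*(X_j,U_j),\qquad \tilde Z_n(h)=\frac1{\sqrt n}\sum_j h^*(X_j,\tilde U_j).\tag{1.2}$$

Every function of $(X_j,D_j)$ can be written as a function of $(X_j,\tilde U_j)$, so $\tilde Z_n$ covers the sums of Bickel and Breiman.

Our main result is Theorem 5.2. *For every density $f$, the process $Z_n$ converges weakly to a Gaussian process over every separable $Q$-Donsker class.* Separability is a measurability condition, defined in Section 5. No entropy or envelope condition is added to the Donsker property. If the class is also uniformly bounded with finite uniform entropy integral, then $\tilde Z_n-Z_n$ tends to zero uniformly in probability. The convergence of $\sqrt n(\hat H-E\hat H)$, for arbitrary $f$ and $g$, is a special case.

We know of no earlier limit theorem for these sums over general function classes. Biscio and Svane (2021) treat one-parameter processes for stationary point patterns. The function-indexed process of Portier (2021) is a different object, formed from the neighbors of a fixed location.

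**A comparison inequality:**

Let $Y_1',\dots,Y_n'$ be independent copies of $Y_1$. Tightness comes from the finite sample bound

$$E\sup_{h\in\mathcal H}\Big|\sum_j h^*(Y_j)\Big|\le L\,5^m\,E\sup_{h\in\mathcal H}\Big|\sum_j h^*(Y_j')\Big|,\tag{1.3}$$

where $\mathcal H$ is any countable class of integrable functions and $L$ is universal. An example in the maximum norm shows that the constant has to be exponential in $m$.

The proof uses two deep results on independent variables. The decomposition theorem of Bednorz and Martynek (2022) and Talagrand (2021) splits a class into a part governed by Bernstein's inequality and a part in which cancellation plays no role. The theorem of Park and Pham (2024) gives a way to handle the second part. We supply the nearest neighbor estimates that each part requires.

**A moment bound and a central limit theorem:**

The first of these estimates is a Bernstein inequality whose variance term is $nEh^2(Y_1)$, up to a factor depending only on $m$. Simply counting the effect of one added point would weight $h^2$ by $1+nF(S(X_1,R_1))$, which is too much for (1.3). We avoid this weight by revealing the points one at a time. A large ball that is empty at an early stage is unlikely to stay empty, and so contributes little at that stage.

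One consequence is a central limit theorem for $Z_n(h)$, with convergence of the variance, for every density and every $h\in L^2(Q)$. Single sums have a large literature; see Penrose and Yukich (2001), Trinh (2018), and Lachièze-Rey, Schulte and Yukich (2019). Baryshnikov, Penrose and Yukich (2009) obtain finite dimensional Gaussian limits for densities bounded away from zero and infinity on a compact convex set. Chatterjee (2008) needs no density and gives an error bound, but uses moments of order above eight and leaves the variance undetermined.

The sections are arranged as follows.

- Section 2: exponential and moment bounds
- Section 3: the comparison inequality
- Section 4: limiting covariance and central limit theorem
- Section 5: weak convergence and the test
- Appendix: geometric and approximation lemmas

**Assumptions on the distribution:**

Sections 2 and 3 use only

A: $F\{y:\|y-x\|=r\}=0$ for all $x$ and all $r\ge0$.

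Under A the distances from each sample point to the others are a.s. positive and distinct. Sections 4 and 5 use the stronger condition

B: $F$ has a Lebesgue density $f$.

Throughout, $n\ge2$, $\alpha=5^m$ and $K=416\alpha$. The letter $L$ denotes a universal constant that may change from line to line. In the limit theorems $m$ and $F$ are fixed.

## 2. Exponential and Moment Inequalities

This section proves the Bernstein inequality. For a pair $b=(x,y)$ let

$$p(b)=F(S(x,\|y-x\|)),\qquad q(b)=1-p(b).$$

Each $Y_j$ has the law

$$\mu_n(dx,dy)=(n-1)\,q(x,y)^{n-2}F(dx)F(dy).\tag{2.1}$$

We write $\mu_nh$ for $\int h\,d\mu_n$, and similarly for other measures. The only geometric fact needed here is Corollary A2: no point of $\mathbb R^m$ lies in more than $\alpha$ of the closed nearest neighbor balls of a finite set.

**Theorem 2.2:** If A holds and $\|h\|_\infty\le1/K$, then

$$\log E\exp\Big(\sum_j h^*(Y_j)\Big)\le Kn\,\mu_nh^2 .$$

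We first record the forms in which this is used.

**Corollary 2.3:** Assume A. If $h\in L^2(\mu_n)$, then

$$\operatorname{Var}\sum_j h(Y_j)\le 2Kn\,\mu_nh^2.\tag{2.4}$$

If $h$ is bounded and $u>0$, then

$$P\Big(\Big|\sum_j h^*(Y_j)\Big|\ge u\Big)\le2\exp\Big\{-\min\Big(\frac{u^2}{4Kn\,\mu_nh^2},\frac{u}{2K\|h\|_\infty}\Big)\Big\}.\tag{2.5}$$

*Proof:* For bounded $h$, apply the theorem to $\theta h$. Letting $\theta\to0$ gives (2.4), which extends to $L^2(\mu_n)$ by truncation. Markov's inequality with

$$|\theta|=\min\{u/(2Kn\mu_nh^2),\ 1/(K\|h\|_\infty)\}$$

gives (2.5). ∎

Integrating (2.5) bounds the fourth moment by $L\{(Kn\mu_nh^2)^2+(K\|h\|_\infty)^4\}$, which sharpens Theorem 2.1 of Bickel and Breiman.

The proof of Theorem 2.2 uses an exponential supermartingale of the kind in Freedman (1975). For $i\ne j$ put

$$S_{ij}=S(X_i,\|X_j-X_i\|),\qquad I_{ij}=\prod_{l\ne i,j}I(X_l\notin S_{ij}).$$

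Thus $I_{ij}=I(J_i=j)$ a.s. Write $p_{ij},q_{ij}$ for the values of $p,q$ at $(X_i,X_j)$. For a family $\phi=(\phi_{ij})$ of functions of a pair, let

$$T(\phi)=\sum_{i\ne j}\phi_{ij}(X_i,X_j)I_{ij}.$$

Let $E_k$ be expectation given $X_1,\dots,X_k$. For $1\le k\le n$ define

$$r_k=\lfloor (n-k-2)^+/2\rfloor,\qquad w^k_{ij}=2\alpha I(k\in\{i,j\})+16\alpha\,p\,q^{r_k}.$$

The sequence $r_k$ takes the value $0$ at most four times and every other value at most twice. Hence, where $p\le1/2$,

$$\sum_kw^k_{ij}\le4\alpha+16\alpha(2p+2)\le52\alpha.\tag{2.6}$$

**Lemma 2.7:** Suppose that $|\phi_{ij}|\le c$ for all $i,j$, and that all $\phi_{ij}$ vanish where $p>1/2$. Put $d_k(\phi)=E_kT(\phi)-E_{k-1}T(\phi)$. Then

$$|d_k(\phi)|\le4\alpha c,\qquad E_{k-1}d_k(\phi)^2\le E_{k-1}T(w^k\phi^2).$$

*Proof:* We omit the arguments $(X_i,X_j)$. For $i,j\ne k$, let $I^{(k)}_{ij}$ be $I_{ij}$ without its factor $l=k$, and put

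$$\chi_{ij}=I^{(k)}_{ij}\,I(X_k\in S_{ij})\,I(p_{ij}\le1/2).$$

Then

$$T(\phi)=\sum_{i,j\ne k}\phi_{ij}I^{(k)}_{ij}+A-B,\qquad A=\sum_{k\in\{i,j\}}\phi_{ij}I_{ij},\qquad B=\sum_{i,j\ne k}\phi_{ij}\chi_{ij}.$$

The first sum does not involve $X_k$, so $d_k=(E_k-E_{k-1})(A-B)$.

Each nonzero term of $A$ comes from a nearest neighbor ball that contains $X_k$. The same holds for $B$, in the sample with $X_k$ deleted. So $A$ and $B$ each have at most $\alpha$ nonzero terms. This gives the bound on $|d_k|$, and also

$$E_{k-1}d_k^2\le2\alpha E_{k-1}\sum_{k\in\{i,j\}}\phi_{ij}^2I_{ij}+2E_{k-1}(E_kB)^2.\tag{2.8}$$

Write $r=r_k$. By the Schwarz inequality,

$$(E_kB)^2\le\Big(E_k\sum\phi_{ij}^2q_{ij}^{r}\chi_{ij}\Big)\Big(E_k\sum q_{ij}^{-r}\chi_{ij}\Big).\tag{2.9}$$

We claim that the second factor is at most $4\alpha$. This is clear if $r=0$. Otherwise let $N=n-k$, so that $r\le N/2-1$. For an $r$-element set $\mathcal R\subset\{k+1,\dots,n\}$, let $\chi^{\mathcal R}_{ij}$ be $\chi_{ij}$ computed after deleting the points indexed by $\mathcal R$. Set it to zero if $i$ or $j$ is in $\mathcal R$. By Corollary A2,

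$$\sum_{i,j}\chi^{\mathcal R}_{ij}\le\alpha .$$

If $\mathcal R$ avoids $i$ and $j$, then integrating out its $r$ points gives

$$E_k(q_{ij}^{-r}\chi_{ij})=E_k\chi^{\mathcal R}_{ij}.$$

The proportion of sets $\mathcal R$ that avoid $i$ and $j$ is at least

$$\frac{(N-r)(N-r-1)}{N(N-1)}\ge\frac14 .$$

Averaging over $\mathcal R$ proves the claim.

For the first factor of (2.9), integrate out $X_k$. This turns $I(X_k\in S_{ij})$ into $p_{ij}$, and turns $I_{ij}$ into $q_{ij}I_{ij}^{(k)}$. Since $q_{ij}\ge1/2$ wherever $\phi_{ij}\ne0$,

$$E_{k-1}(\phi_{ij}^2q_{ij}^r\chi_{ij})=E_{k-1}(\phi_{ij}^2q_{ij}^rp_{ij}I^{(k)}_{ij})\le2E_{k-1}(\phi_{ij}^2q_{ij}^rp_{ij}I_{ij}).$$

So the last term of (2.8) is at most $16\alpha E_{k-1}\sum\phi_{ij}^2p_{ij}q_{ij}^rI_{ij}$, as required. ∎

*Proof of Theorem 2.2:* Suppose first that $h$ vanishes where $p>1/2$ and that $\|h\|_\infty\le1/(208\alpha)$. For $0\le k\le n$ put

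$$\phi^k_{ij}=h+4h^2\sum_{l>k}w^l_{ij},\qquad M_k=E_kT(\phi^k).$$

By (2.6), $|\phi^k_{ij}|\le2|h|$. Also

$$M_k-M_{k-1}=d_k(\phi^k)-4E_{k-1}T(w^kh^2).$$

Lemma 2.7 gives $|d_k(\phi^k)|\le1$ and $E_{k-1}d_k(\phi^k)^2\le4E_{k-1}T(w^kh^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $e^{M_k}$ is a supermartingale.

Now $M_n=\sum h(Y_j)$, while $M_0\le n\mu_nh+208\alpha n\mu_nh^2$ by (2.6). Therefore

$$\log E\exp\Big(\sum h^*(Y_j)\Big)\le208\alpha\,n\mu_nh^2.\tag{2.10}$$

Suppose next that $h$ has the same bound but vanishes where $p\le1/2$. Since $\sum p(Y_j)\le\alpha$, at most $2\alpha$ of the terms $h(Y_j)$ are nonzero. The centered sum is thus bounded by $1$ and has variance at most $2\alpha n\mu_nh^2$. So (2.10) holds in this case too.

In general, apply (2.10) to $2hI(p\le1/2)$ and to $2hI(p>1/2)$, and combine the two bounds by the Schwarz inequality. ∎

## 3. Comparison with Independent Sums

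We now prove the inequality announced in the introduction.

**Theorem 3.1:** Assume A, and let $Y'_1,\dots,Y'_n$ be independent with law $\mu_n$. For every countable class $\mathcal H\subset L^1(\mu_n)$,

$$E\sup_{h\in\mathcal H}\Big|\sum_j h^*(Y_j)\Big|\le L\alpha\,E\sup_{h\in\mathcal H}\Big|\sum_j h^*(Y_j')\Big|.\tag{3.2}$$

*Note:* In the maximum norm, the factor $L\alpha$ cannot be replaced by anything smaller than $2^{m/2}/12$. Take $n=2^m$. Let $F$ be uniform on the $n+1$ balls of radius $1/10$ centered at $0$ and at the points of $\{-1,1\}^m$, and let $h(x,y)=I(\|x-y\|>3/2)$. Then

$$\mu_nh=\frac n{n+1}\Big(\frac{n-1}{n+1}\Big)^{n-1}\ge\frac{2}{3e^2}>\frac1{12}.$$

With probability at least $1/2$ the central ball is occupied, and then $\sum h(Y_j)=0$. For $\mathcal H=\{h\}$ the left side of (3.2) is therefore at least $n/24$. The expectation on the right is at most $\sqrt n/2$.

Three published results are needed. For a metric space $(T,d)$ and $a=1,2$, let

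$$\gamma_a(T,d)=\inf\,\sup_{t\in T}\sum_{k\ge0}2^{k/a}\operatorname{diam}A_k(t).$$

The infimum is over increasing sequences of partitions of $T$, with one cell for $k=0$ and at most $2^{2^k}$ cells for $k\ge1$. Here $A_k(t)$ is the cell of the $k$th partition that contains $t$.

**(I)** (Talagrand (2021), Theorem 6.8.3; see also Bednorz and Martynek (2022).) Let $\xi_1,\dots,\xi_n$ be i.i.d. with law $\mu$. Let $\mathcal H$ be a finite class of mean zero functions in $L^2(\mu)$, and put $s=E\sup_{\mathcal H}|\sum h(\xi_j)|$. Then $\mathcal H\subset\mathcal H_1+\mathcal H_2$, where $0\in\mathcal H_1$ and

$$\sqrt n\,\gamma_2(\mathcal H_1,L^2(\mu))\le Ls,\qquad\gamma_1(\mathcal H_1,L^\infty(\mu))\le Ls,\qquad E\sup_{\mathcal H_2}\sum_j|h(\xi_j)|\le Ls.$$

**(II)** (Talagrand (2021), Theorem 4.5.13.) Suppose a centered process $(G_t)$ on a finite set $T$ with distances $d_1,d_2$ satisfies

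$$P(|G_s-G_t|\ge u)\le2\exp\{-\min(u^2/d_2(s,t)^2,\ u/d_1(s,t))\}$$

for all $s,t$ and $u>0$. Then $E\sup_{s,t}|G_s-G_t|\le L\{\gamma_2(T,d_2)+\gamma_1(T,d_1)\}$.

For the third, given a finite class $\mathcal G$ of nonnegative functions and a finite set $A$, write

$$\Phi(A)=\max_{\psi\in\mathcal G}\sum_{a\in A}\psi(a).$$

This set function is increasing and subadditive.

**(III)** (Park and Pham (2024), Theorem 1.2.) There is a universal constant $L_0$ with the following property. Let $\Omega_\pi$ contain each element of a finite set $\Omega$ independently with probability $\pi\in(0,1)$, and suppose $E\Phi(\Omega_\pi)>0$. Then there is a family $\mathcal C$ of subsets of $\Omega$ with $\sum_{G\in\mathcal C}\pi^{|G|}\le1/2$, such that every $A\subset\Omega$ with $\Phi(A)\ge L_0E\Phi(\Omega_\pi)$ contains a member of $\mathcal C$.

A random set with small inclusion probabilities is unlikely to contain a member of such a family, as in Talagrand (2010). We need a version of this observation for expectations.

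**Lemma 3.3:** If a random subset $\Xi$ of $\Omega$ satisfies $P(G\subset\Xi)\le\pi^{|G|}$ for all $G$, then $E\Phi(\Xi)\le LE\Phi(\Omega_\pi)$.

*Proof:* We may suppose that $M=L_0E\Phi(\Omega_\pi)$ is positive. Take $\mathcal C$ from (III). It does not contain the empty set.

Let $B=\{a:\Phi(\{a\})\ge M\}$. Every singleton in $B$ belongs to $\mathcal C$, so $\pi|B|\le1/2$. Hence $P(\Omega_\pi\cap B=\{a\})\ge\pi/2$ for $a\in B$, and

$$E\Phi(\Xi\cap B)\le\pi\sum_{a\in B}\Phi(\{a\})\le2E\Phi(\Omega_\pi).$$

Next choose $\psi$ attaining $\Phi(\Xi\setminus B)$. Run through $\Xi\setminus B$, closing a block as soon as its $\psi$-sum reaches $M$. Each closed block has sum less than $2M$ and contains a member of $\mathcal C$. Different blocks contain different members. What is left over has sum less than $M$. Therefore

$$E\Phi(\Xi\setminus B)\le M+2M\sum_{G\in\mathcal C}P(G\subset\Xi)\le2M.$$

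Adding the two bounds proves the lemma. ∎

Call a finite random set $\Xi$ of pairs *$\nu$-bounded* if, for all $k\ge1$ and all measurable $\eta\ge0$,

$$E\sum\eta(b_1,\dots,b_k)\le\int\eta\,d\nu^k,$$

where the sum is over ordered $k$-tuples of distinct elements of $\Xi$.

**Lemma 3.4:** If $\Xi$ is $\nu$-bounded with $\nu=16n\mu_n$, then $E\Phi(\Xi)\le LE\Phi(\{Y'_1,\dots,Y'_n\})$.

*Proof:* By monotone convergence we may take the members of $\mathcal G$ to be constant on the cells $C_1,\dots,C_v$ of a finite partition. Cells of $\nu$-measure zero may be ignored.

Let $\Omega$ be the disjoint union of sets $\Omega^1,\dots,\Omega^v$ with $|\Omega^a|=\lceil\nu(C_a)/\pi\rceil$. Give each $\psi\in\mathcal G$ on $\Omega^a$ the value it has on $C_a$. Let each element of $\Xi\cap C_a$ independently pick a uniform element of $\Omega^a$, and let $\Xi_\pi$ be the set of elements picked.

By $\nu$-boundedness, $P(G\subset\Xi_\pi)\le\pi^{|G|}$ for all $G$. So Lemma 3.3 gives $E\Phi(\Xi_\pi)\le LE\Phi(\Omega_\pi)$.

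Let $\pi\to0$. The probability that two elements make the same choice tends to zero, so $\Phi(\Xi_\pi)\to\Phi(\Xi)$ in probability. The counts $|\Omega_\pi\cap\Omega^a|$ have bounded second moments and converge in law to independent Poisson variables with means $\nu(C_a)$. By Fatou's lemma on the left and uniform integrability on the right,

$$E\Phi(\Xi)\le LE\Phi(\Pi),$$

where $\Pi$ is a Poisson process with intensity $\nu$.

The process $\Pi$ consists of $N$ independent points with law $\mu_n$, where $EN=16n$. Dividing them into groups of at most $n$ gives

$$E\Phi(\Pi)\le E\lceil N/n\rceil\,E\Phi(\{Y'_1,\dots,Y'_n\})\le17E\Phi(\{Y'_1,\dots,Y'_n\}).\qquad∎$$

**Proposition 3.5:** Under A, for every finite class $\mathcal G$ of nonnegative measurable functions,

$$E\Phi(\{Y_1,\dots,Y_n\})\le L\alpha\,E\Phi(\{Y'_1,\dots,Y'_n\}).$$

*Proof:* Lemma A1 divides the $Y_j$, by a measurable rule, into $\alpha$ sets within each of which the closed balls are disjoint. Split each set in two according to whether $p>1/2$ or $p\le1/2$. By subadditivity and Lemma 3.4, it suffices to show that each of the resulting $2\alpha$ sets is $16n\mu_n$-bounded.

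A set of the first kind has at most one element, and its intensity is at most $n\mu_n$. So it has the required property.

Let $\Xi$ be of the second kind. Any $k$ distinct elements of $\Xi$ involve $2k$ distinct sample points, because their closed balls are disjoint. The other $n-2k$ points must avoid these balls. Thus for $2k\le n$, with $p_l=p(b_l)$ and $q_l=1-p_l$,

$$E\sum\eta(b_1,\dots,b_k)\le[n(n-1)]^k\int_{\mathcal D}\eta\,\Big(1-\sum_lp_l\Big)^{n-2k}dF^{2k}.$$

Here $\mathcal D$ is the set on which the $k$ balls are disjoint and all $p_l\le1/2$. For $2k>n$ the left side is zero.

On $\mathcal D$ we have $\sum p_l\le1$ and $q_l\ge4^{-p_l}$, so $\prod q_l\ge1/4$. Consequently

$$\Big(1-\sum_lp_l\Big)^{n-2k}\le\prod_lq_l^{\,n-2k}\le16^k\prod_lq_l^{\,n-2}.$$

In view of (2.1), this is the required bound. ∎

*Proof of Theorem 3.1:* By monotone convergence we may take $\mathcal H$ finite. Both sides of (3.2) are then continuous under approximation in $L^1(\mu_n)$, so we may take its members bounded and of mean zero. Let $s$ be the expectation on the right of (3.2). Apply (I) with $\mu=\mu_n$. Keeping one decomposition for each $h$, we may take $\mathcal H_1$ and $\mathcal H_2$ finite. Null sets of $\mu_n$ do not matter, since every $Y_j$ has law $\mu_n$.

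By (2.5), result (II) applies on $\mathcal H_1$. The distance $d_2$ is $2\sqrt{Kn}$ times the $L^2(\mu_n)$ distance, and $d_1$ is $2K$ times the $L^\infty(\mu_n)$ distance. Since $0\in\mathcal H_1$,

$$E\sup_{\mathcal H_1}\Big|\sum h^*(Y_j)\Big|\le L(\sqrt K+K)s\le L\alpha s.$$

For $\mathcal H_2$, use Jensen's inequality and then Proposition 3.5:

$$E\sup_{\mathcal H_2}\Big|\sum h^*(Y_j)\Big|\le2E\sup_{\mathcal H_2}\sum|h(Y_j)|\le L\alpha E\sup_{\mathcal H_2}\sum|h(Y'_j)|\le L\alpha s.$$

The sum of these two bounds is (3.2). ∎

## 4. Second Moments and a Central Limit Theorem

Here we find the finite dimensional limits of the processes (1.2). For $s\ge0$ define the radius $\varrho_s$ by $V(\varrho_s)=s$. Let $v(s,t,z)$ be the volume of $S(0,\varrho_s)\cap S(z,\varrho_t)$, and put

$$\begin{aligned}\beta(s)&=(1-s)e^{-s},\\ C(s,t)&=e^{-(s\vee t)}+e^{-s-t}\Big[\int_{\|z\|>\varrho_s\vee\varrho_t}(e^{v(s,t,z)}-1)\,dz-(s\vee t)\Big].\end{aligned}\tag{4.1}$$

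We have $v\le s\wedge t$, and $v$ vanishes for $z$ outside a ball of volume $2^m(s\vee t)$. Hence

$$|C(s,t)|\le e^{-(s\vee t)}[1+(2^m+1)(s\vee t)].$$

So $\beta$ and $C$ extend to bounded continuous functions on $[0,\infty]$ and $[0,\infty]^2$, equal to zero when an argument is infinite.

**Theorem 4.2:** Assume B. There is a unique bounded bilinear form $\Gamma$ on $L^2(Q)$ with the following property. If

$$h(x,u)=a(x)I(u\le e^{-s(x)}),\qquad h'(x,u)=a'(x)I(u\le e^{-s'(x)}),$$

where $a,a'$ are bounded and measurable and $s,s'$ are measurable with values in $[0,\infty]$, then

$$\Gamma(h,h')=\int aa'\,C(s,s')\,dF-\int a\,\beta(s)\,dF\int a'\beta(s')\,dF.\tag{4.3}$$

For every $h\in L^2(Q)$,

$$\operatorname{Var}Z_n(h)\to\Gamma(h,h),\qquad Z_n(h)\xrightarrow{\mathcal L}N(0,\Gamma(h,h)).$$

For every bounded measurable $h$, $E(\tilde Z_n(h)-Z_n(h))^2\to0$.

We begin with a small class of functions. Let $\mathcal E$ be the linear span of the functions

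$$k(x,d)=a(x)I(V(d)\ge c),$$

with $a$ bounded and uniformly continuous and $c\ge0$ constant. For two such functions let $\Gamma_f(k,k')$ be the right side of (4.3) with $s=cf$ and $s'=c'f$. Extend this to linear combinations by bilinearity.

**Proposition 4.4:** For every density $f$ and every $k\in\mathcal E$, the variable $n^{-1/2}\sum k^*(X_j,D_j)$ converges in law to $N(0,\Gamma_f(k,k))$, and its variance converges to $\Gamma_f(k,k)$.

*Proof:* For continuous $f$ with compact support, this is contained in Theorems 3.5 and 4.1 of Bickel and Breiman (1983). The limiting covariance of two generators of $\mathcal E$ is computed in their Propositions 3.7 and 3.10. It takes the form above after a change of scale in $z$.

For general $f$, choose continuous compactly supported densities $f_l$ converging to $f$ in $L^1$ and almost everywhere. Since $\beta$ and $C$ are bounded and continuous, $\Gamma_{f_l}(k,k)\to\Gamma_f(k,k)$.

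By Lemma A4, the normalized centered sums under $f$ and $f_l$ can be coupled so that their mean square difference is at most $L\alpha^3\|k\|_\infty^2\|f-f_l\|_1$ for all $n\ge3$. Convergence of the variance follows from the triangle inequality. Convergence in law follows from Theorem 4.2 of Billingsley (1968). ∎

*Proof of Theorem 4.2:* Let $Q_n$ be the law of $(X_1,\tilde U_1)$. Both $(X_j,U_j)$ and $(X_j,\tilde U_j)$ are functions of $Y_j$. So (2.4) gives

$$EZ_n(h)^2\le2K\,Qh^2,\qquad E\tilde Z_n(h)^2\le2K\,Q_nh^2,\tag{4.5}$$

$$E(\tilde Z_n(h)-Z_n(h))^2\le2K\,E[h(X_1,\tilde U_1)-h(X_1,U_1)]^2.\tag{4.6}$$

By Lemma A3, $Q_n\to Q$ in total variation and $\tilde U_1-U_1\to0$ in probability. Hence the right side of (4.6) tends to zero for bounded uniformly continuous $h$. Such functions are dense in $L^2(Q)$. Applying (4.5) to the error of approximation proves the last assertion of the theorem.

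Where $f(x)>0$, the substitution $u=e^{-f(x)V(d)}$ is one to one. It turns $a(x)I(V(d)\ge c)$ into $a(x)I(u\le e^{-cf(x)})$. We use it to regard $\mathcal E$ as a subspace of $L^2(Q)$. This subspace is dense, because its closure contains the indicators of the sets $\{x\in A,\ V(d)\ge c\}$ with $A$ Borel. These sets are closed under intersection and generate the Borel sets.

For $k\in\mathcal E$, the sum in Proposition 4.4 is $\tilde Z_n(k)$. By what was just proved, that proposition holds for $Z_n(k)$ too. In particular, (4.5) gives

$$0\le\Gamma_f(k,k)\le2K\,Qk^2 .$$

So $\Gamma_f$ has a unique bounded extension $\Gamma$ to $L^2(Q)$. Approximating $h\in L^2(Q)$ by members of $\mathcal E$ and using (4.5) once more gives both limits for $Z_n(h)$.

It remains to check (4.3). It holds by definition when $a,a'$ are uniformly continuous and $s/f,s'/f$ are finite constants. Both sides are continuous under bounded $F$-a.e. convergence of $a,a'$ and $F$-a.e. convergence of $s,s'$. So the formula extends to bounded measurable $a,a'$. By bilinearity it then holds when $s/f$ and $s'/f$ are simple functions. A last passage to the limit gives the general case. ∎

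## 5. The Process $Z_n(h)$ and Goodness of Fit

A class $\mathcal H\subset L^2(Q)$ is *$Q$-Donsker* if the empirical process of an i.i.d. sample from $Q$ converges weakly in $\ell^\infty(\mathcal H)$ to a tight limit. Weak convergence is meant as in van der Vaart and Wellner (1996).

Call $\mathcal H$ *separable* if it has a countable subclass $\mathcal H_0$ such that each member of $\mathcal H$ is the limit, both pointwise and in $L^2(Q)$, of a sequence from $\mathcal H_0$. Let $\rho(h,h')$ be the standard deviation of $h-h'$ under $Q$. The uniform entropy condition is

$$\int_0^1\sup_P\sqrt{\log N(\varepsilon,\mathcal H,L^2(P))}\;d\varepsilon<\infty,\tag{5.1}$$

where $N$ is the covering number and $P$ ranges over probability measures.

**Theorem 5.2:** Let $f$ be any density on $\mathbb R^m$.

(i) If $\mathcal H$ is a separable $Q$-Donsker class, then $Z_n\to Z$ weakly in $\ell^\infty(\mathcal H)$. The limit $Z$ is a tight mean zero Gaussian process with covariance $\Gamma$ and uniformly $\rho$-continuous paths.

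(ii) If $\mathcal H$ is separable and uniformly bounded and satisfies (5.1), then

$$\sup_{h\in\mathcal H}|\tilde Z_n(h)-Z_n(h)|\to0\quad\text{in probability},$$

and both processes converge weakly to $Z$.

We draw two consequences before the proof. Let $g$ be any finite nonnegative measurable function. Put $\lambda=f/g\in(0,\infty]$ on $\{f>0\}$ and $\lambda=1$ elsewhere. With the conventions $t^\infty=0$ for $t<1$ and $1^\infty=1$, let

$$H(t)=\int t^{\lambda}\,dF,\qquad0\le t\le1.$$

**Corollary 5.3:** For every density $f$ and every such $g$, the process $\sqrt n(\hat H-E\hat H)$ converges weakly in the supremum norm, and hence in $D[0,1]$. The limit is a mean zero Gaussian process $Z(t)$ with $Z(1)=0$ and, for $s,t<1$,

$$EZ(s)Z(t)=\int C(-\lambda\log s,-\lambda\log t)\,dF-\int\beta(-\lambda\log s)\,dF\int\beta(-\lambda\log t)\,dF.$$

Its paths are continuous on $[0,1)$. They are continuous on $[0,1]$ if $g>0$ $F$-almost everywhere.

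*Proof:* Let $h_t(x,u)=I(u\le t^{\lambda(x)})$. Then $I(W_j\le t)=h_t(X_j,\tilde U_j)$. These indicators are increasing and right continuous in $t$. So the class is separable, and $N(\varepsilon,\{h_t\},L^2(P))\le1+\varepsilon^{-2}$ for every $P$. Part (ii) of the theorem applies, and (4.3) gives the covariance.

Finally, $\rho(h_s,h_t)^2\le|H(s)-H(t)|$. The function $H$ is continuous except for a jump of size $F\{g=0\}$ at $1$. This gives the continuity statements and the existence of $Z(1-)$. ∎

The second consequence concerns an unbounded class.

**Corollary 5.4:** Let $w$ be positive and continuous on $(0,1)$, nondecreasing near $0$ and nonincreasing near $1$. Suppose that

$$\int_0^1\frac1{t(1-t)}\exp\Big\{-\frac{\varepsilon w(t)^2}{t(1-t)}\Big\}\,dt<\infty\quad\text{for all }\varepsilon>0.$$

Let $\hat G$ be the empirical distribution function of $U_1,\dots,U_n$. Then for every density $f$, the process $\sqrt n(\hat G(t)-t)/w(t)$ converges weakly in $\ell^\infty(0,1)$ to a Gaussian process whose law does not depend on $f$.

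*Proof:* By the Chibisov–O'Reilly theorem (O'Reilly (1974)), the condition on $w$ makes $\{I(u\le t)/w(t)\}$ a Donsker class for the uniform law. The class is separable, so part (i) applies. With $a,a',s,s'$ constant, (4.3) does not involve $F$. ∎

*Notes:*

1) If the members of $\mathcal H$ depend only on $x$, then $Z_n$ is the ordinary empirical process. So the Donsker hypothesis in (i) cannot be weakened in general. We do not claim that it is necessary for every individual class.

2) Part (ii) also applies to $\{a(x)h_t(x,u):0\le t\le1\}$ for any bounded measurable $a$. This covers the weighted process of Schilling (1983), with no continuity assumptions.

3) The summands of $Z_n(h)$ are centered at $Qh$, which does not depend on $n$. Those of $\tilde Z_n(h)$ are centered at $Q_nh$, and we assert no rate for $Q_nh-Qh$.

*Proof of Theorem 5.2:* (i) The finite dimensional distributions converge by Theorem 4.2 and linearity. Let

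$$\mathcal H_\delta=\{h-h':h,h'\in\mathcal H_0,\ \rho(h,h')<\delta\},$$

and let $G_n$ be the empirical process of an i.i.d. sample from $Q$. The pair $(X_j,U_j)$ is a function of $Y_j$ and has law $Q$. So separability and Theorem 3.1 give

$$E\sup_{\rho(h,h')<\delta}|Z_n(h)-Z_n(h')|=E\sup_{\mathcal H_\delta}|Z_n|\le L\alpha\,E\sup_{\mathcal H_\delta}|G_n|.\tag{5.5}$$

A Donsker class is totally bounded for $\rho$, and satisfies

$$\lim_{\delta\to0}\limsup_nE\sup_{\mathcal H_\delta}|G_n|=0$$

(van der Vaart and Wellner (1996), Corollary 2.3.12). By (5.5), $Z_n$ is asymptotically equicontinuous. The conclusion follows from Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 of that book.

(ii) We may suppose that $|h|\le1/2$ on $\mathcal H$. Now define $\mathcal H_\delta$ with the $L^2(Q)$ distance in place of $\rho$, and take $\delta<1/2$. By Lemma A3, for all large $n$ every member of $\mathcal H_\delta$ has $L^2(Q_n)$ norm less than $2\delta$. Put

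$$J(\eta)=\int_0^\eta\sup_P\sqrt{1+\log N(\varepsilon,\mathcal H-\mathcal H,L^2(P))}\;d\varepsilon .$$

By (5.1), $J(\eta)\to0$ as $\eta\to0$.

We use Theorem 2.1 of van der Vaart and Wellner (2011). For a countable subclass of $\mathcal H-\mathcal H$ whose members have $L^2(P)$ norm below $\eta<1$, it bounds the expected supremum of the empirical process of $n$ independent observations from $P$ by

$$LJ(\eta)\Big(1+\frac{J(\eta)}{\eta^2\sqrt n}\Big).$$

Take $P=Q_n$ and $\eta=2\delta$, and apply Theorem 3.1. This gives

$$\limsup_nE\sup_{\mathcal H_\delta}|\tilde Z_n|\le L\alpha J(2\delta).$$

Taking $P=Q$ gives the same bound for $Z_n$. By separability and bounded convergence, these suprema are the moduli of continuity of the two processes over all of $\mathcal H$.

By (5.1), $\mathcal H$ has a finite $\delta$-net in $L^2(Q)$. On this net $\tilde Z_n-Z_n\to0$ in mean square, by Theorem 4.2. Letting $n\to\infty$ and then $\delta\to0$ proves the uniform convergence. The same maximal inequality shows that $\mathcal H$ is $Q$-Donsker, so (i) completes the proof. ∎

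Finally we return to the test. For a density $g$, let

$$S_0=n\int_0^1(\hat H(t)-E_g\hat H(t))^2\,dt.$$

**Theorem 5.6:** Let $g$ be any density. Under $f=g$, the statistic $S_0$ has a continuous limit law that depends only on $m$ and the norm. The test that rejects above a quantile of this law has the corresponding asymptotic level. It is consistent against every density $f$ that is not a.e. equal to $g$.

*Proof:* If $f=g$, then $\lambda=1$, and Corollary 5.3 gives $S_0\to\int Z^2dt$ in law, with a covariance free of $g$. The process $Z$ is not identically zero, since $C(s,s)-\beta(s)^2=2s+O(s^2)$ as $s\to0$. So $\int Z^2dt$ is a nontrivial weighted sum of independent $\chi^2_1$ variables and has a continuous law.

For consistency we follow the argument of Bickel and Breiman. By Lemma A3, $E_f\hat H(t)\to H(t)$ and $E_g\hat H(t)\to t$, uniformly in $t$. With Corollary 5.3 this gives

$$S_0/n\to\int_0^1(H(t)-t)^2dt\quad\text{in probability}.$$

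If the limit is zero, then $\lambda(X_1)$ has the Laplace transform of the constant $1$. So $f=g$ a.e. on $\{f>0\}$. Since both integrate to one, $f=g$ almost everywhere. ∎

## APPENDIX

The geometric and approximation lemmas used above are collected here. The first is a standard step in the proof of the Besicovitch covering theorem; see Füredi and Loeb (1994). We include the argument.

**Lemma A1:** The closed nearest neighbor balls of two or more distinct points of $\mathbb R^m$, finite in number, can be divided into $\alpha=5^m$ families of pairwise disjoint balls.

*Proof:* We show that each ball meets at most $\alpha-1$ others of at least its own radius. Greedy coloring in order of decreasing radius, with ties broken by index, then proves the lemma.

Normalize the given ball to be $S(x_0,r_0)=S(0,1)$. Consider it together with the balls $S(x_i,r_i)$, $r_i\ge1$, that meet it. Then

$$\|x_i\|\le1+r_i,\qquad\|x_i-x_j\|\ge r_i\vee r_j\quad(i\ne j).$$

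Let $z_i=2x_i/(\|x_i\|\vee2)$. We claim that $\|z_i-z_j\|\ge1$ for $i\neq j$.

Suppose $\|x_i\|\le\|x_j\|$. If $\|x_j\|\le2$, the claim is clear. Otherwise put $a=\|x_i\|\vee2$ and $y=ax_j/\|x_j\|$. Then

$$\|x_i-y\|\ge r_j-(\|x_j\|-a)\ge a-1,\qquad\|z_i-z_j\|=\frac2a\|x_i-y\|\ge1.$$

The open balls of radius $1/2$ about the $z_i$ are therefore disjoint. They lie in $S(0,5/2)$, so there are at most $5^m$ of them. ∎

**Corollary A2:** No point of $\mathbb R^m$ lies in more than $\alpha$ of these balls. Under A, the following therefore hold almost surely: $\sum_jp(Y_j)\le\alpha$; each sample point is the nearest neighbor of at most $\alpha-1$ others; and each is the second nearest neighbor of at most $4\alpha$ others.

*Proof:* Only the last assertion needs an argument. Keep $X_l$, and delete each other point independently with probability $1/2$. A point whose second nearest neighbor was $X_l$ survives, with $X_l$ as its new nearest neighbor, with probability $1/4$. At most $\alpha$ points can do so at once. Taking expectations gives the bound. ∎

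**Lemma A3:** Under B, the law $Q_n$ of $(X_1,\tilde U_1)$ converges to $Q$ in total variation, and $\tilde U_1-U_1\to0$ in probability.

*Proof:* Condition on $X_1=x$, where $x$ is a Lebesgue point of $f$ with $f(x)>0$. This covers $F$-almost every $x$. The functions $z\mapsto f(x+n^{-1/m}z)$ converge to the constant $f(x)$ in $L^1$ on bounded sets. Hence

$$nF(S(x,n^{-1/m}d))\to f(x)V(d),$$

uniformly for bounded $d$.

By (2.1), the conditional density of $n^{1/m}(X_{J_1}-x)$ is

$$\frac{n-1}n\,f(x+n^{-1/m}z)\,[1-F(S(x,n^{-1/m}\|z\|))]^{n-2}.$$

It converges in $L^1$ on bounded sets to $f(x)e^{-f(x)V(\|z\|)}$. The limit is a probability density, so the convergence holds in $L^1(\mathbb R^m)$. Under the limiting density, $e^{-f(x)V(\|z\|)}$ is uniform. Integrating over $x$ gives the first assertion.

The same convergence shows that $D_1$ is conditionally tight. The second assertion then follows from (1.1) and the first display of this proof. ∎

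**Lemma A4:** Let $f,f'$ be densities and $\varepsilon=\frac12\|f-f'\|_1$. Let $(X_j,X'_j)$, $1\le j\le n$, be i.i.d. pairs with marginal densities $f,f'$ and $P(X_j\ne X'_j)=\varepsilon$. For bounded measurable $k$ and $n\ge3$,

$$\operatorname{Var}\Big(\sum_jk(X_j,D_j)-\sum_jk(X'_j,D'_j)\Big)\le L\alpha^3\|k\|_\infty^2\,n\varepsilon.$$

*Proof:* Let $\Delta_l$ be the change in the first sum when $X_l$ is deleted, keeping the scale factor $n^{1/m}$. Define $\Delta'_l$ in the same way for the second sum. The quantity $\Delta_l$ involves only the $l$th term and the terms with $J_i=l$, whose distances are replaced by second neighbor distances. By Corollary A2, $|\Delta_l|$ and $|\Delta'_l|$ are at most $2\alpha\|k\|_\infty$. The Efron–Stein inequality therefore bounds the variance by

$$\sum_lE(\Delta_l-\Delta'_l)^2\le16\alpha^2\|k\|^2_\infty\,E\#\{l:\Delta_l\ne\Delta'_l\}.$$

Call an index $i$ *moved* if $X_i\ne X'_i$. Call it *disturbed* if it is moved, or if one of its two nearest neighbors in either sample is moved. By Corollary A2, the number of disturbed indices is at most $1+10\alpha$ times the number of moved ones.

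An undisturbed index has the same two nearest neighbors in both samples, at the same distances, since these are its two nearest among the unmoved points. So $\Delta_l=\Delta'_l$ unless $l$ is disturbed or is the nearest neighbor, in one of the two samples, of a disturbed index. It follows that

$$E\#\{l:\Delta_l\ne\Delta'_l\}\le3(1+10\alpha)n\varepsilon,$$

which proves the lemma. ∎

## REFERENCES

Baryshnikov, Yu., Penrose, M. D. and Yukich, J. E. (2009) Gaussian limits for generalized spacings, *Ann. Appl. Probab.*, 19, 158–185.

Bednorz, W. and Martynek, R. (2022) The suprema of infinitely divisible processes, *Ann. Probab.*, 50, 397–417.

Bickel, P. J. and Breiman, L. (1983) Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test, *Ann. Probab.*, 11, 185–214. Statement numbers refer to Technical Report No. 4, Department of Statistics, University of California, Berkeley, 1982.

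Billingsley, P. (1968) *Convergence of Probability Measures*, Wiley.

Biscio, C. A. N. and Svane, A. M. (2021) A functional central limit theorem for the empirical Ripley's K-function, arXiv:2109.13741.

Chatterjee, S. (2008) A new method of normal approximation, *Ann. Probab.*, 36, 1584–1610.

Ebner, B., Henze, N. and Yukich, J. E. (2018) Multivariate goodness-of-fit on flat and curved spaces via nearest neighbor distances, *J. Multivariate Anal.*, 165, 231–242.

Freedman, D. A. (1975) On tail probabilities for martingales, *Ann. Probab.*, 3, 100–118.

Füredi, Z. and Loeb, P. A. (1994) On the best constant for the Besicovitch covering theorem, *Proc. Amer. Math. Soc.*, 121, 1063–1073.

Lachièze-Rey, R., Schulte, M. and Yukich, J. E. (2019) Normal approximation for stabilizing functionals, *Ann. Appl. Probab.*, 29, 931–993.

O'Reilly, N. E. (1974) On the weak convergence of empirical processes in sup-norm metrics, *Ann. Probab.*, 2, 642–651.

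Park, J. and Pham, H. T. (2024) On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes, *Ann. of Math.*, 199, 1293–1321.

Penrose, M. D. and Yukich, J. E. (2001) Central limit theorems for some graphs in computational geometry, *Ann. Appl. Probab.*, 11, 1005–1041.

Portier, F. (2021) Nearest neighbor empirical processes, arXiv:2110.15083.

Schilling, M. F. (1983) Goodness of fit testing in $\mathbb R^m$ based on the weighted empirical distribution of certain nearest neighbor statistics, *Ann. Statist.*, 11, 1–12.

Talagrand, M. (2010) Are many small sets explicitly small?, *Proc. 42nd ACM Symposium on Theory of Computing*, 13–36.

Talagrand, M. (2021) *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed., Springer.

Trinh, K. D. (2018) On central limit theorems in stochastic geometry, arXiv:1804.02823.

van der Vaart, A. W. and Wellner, J. A. (1996) *Weak Convergence and Empirical Processes*, Springer.

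van der Vaart, A. W. and Wellner, J. A. (2011) A local maximal inequality under uniform entropy, *Electron. J. Stat.*, 5, 192–203.

Zhou, S. and Jammalamadaka, S. R. (1993) Goodness of fit in multidimensions based on nearest neighbour distances, *J. Nonparametr. Statist.*, 2, 271–284.
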